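\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\MPO}{\mathrm{MPO}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\wk}[1]{\|#1\|_{\square}}
\newcommand{\op}[1]{\|#1\|_{S^\infty}}

\title{On the Learning Complexity of\\ Matrix Product Operator Born Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
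\maketitle

\begin{abstract}
Fitting a matrix product operator Born machine (MPO-BM) by score-based variational inference is a nonconvex problem in a space of exponential dimension. We locate a sharp computational threshold for it. Let the target be smooth and satisfy a log-Sobolev inequality, let $c_0$ be its Poincar\'e constant, and let $\OPT_R$ be the least loss at bond dimension $R$. On the positive side, if $\OPT_R\le4c_0-\epsilon$, a polynomial-time algorithm that uses only score queries returns a polynomial-bond Born machine with Fisher divergence at most $\OPT_R+\epsilon$. No locality or Markov structure is assumed. On the negative side, if $4c_0$ is raised by any constant factor above one, the problem becomes NP-hard and needs exponentially many queries, even for $R=1$. For $c$-strongly log-concave targets we remove the threshold: the same guarantee holds for every value of $\OPT_R$, in time polynomial of degree $O(1+\OPT_R/c)$.
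\end{abstract}

\section{Introduction}

Born machines built from tensor networks are probability models with exact normalization, marginals and sampling \citep{han,glasser}. They are therefore natural families for variational inference. When the target is known through its score, the variational loss is the energy of a Hamiltonian \citep{cai}, and one minimizes this energy over matrix product states (MPS) or operators (MPOs).

\citet{li} studied the approximation power of these models. They showed that KL approximation of an arbitrary target is NP-hard. They also showed that a good polynomial-bond model exists if the target satisfies a log-Sobolev inequality (LSI) and the Hamiltonian is one-dimensional, local and gapped. Their paper leaves three questions open.
(i) Can the model be constructed efficiently from score queries?
(ii) Is approximation in Fisher divergence hard under an LSI?
(iii) Does hardness persist when a good polynomial-bond model is promised to exist?

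The third question is the central one. Locality is only one reason for a target to have a compact approximation, and for a black-box posterior it usually fails or cannot be checked. One would like an algorithm that succeeds whenever the model class is adequate, whatever the reason.

We answer all three questions. The answer depends on how the optimal loss compares with four times the Poincar\'e constant of the target. Below this value, a single polynomial-time algorithm matches the global optimum. Above it, the promise does not help. Our contributions are as follows.
\begin{itemize}
\item We prove NP-hardness and an exponential query lower bound in Fisher divergence, for LSI targets that admit a product approximation just above the threshold (Theorem~\ref{thm:hard}).
\item We give a polynomial-time algorithm that competes, up to an additive $\epsilon$, with every MPO-BM below the threshold. It applies to all smooth LSI targets and returns an exactly valid Born machine (Theorem~\ref{thm:main}).
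\item For strongly log-concave targets, we extend the guarantee to every loss level, using a sharp Poincar\'e inequality of higher order (Corollary~\ref{cor:lc}).
\end{itemize}

\section{Preliminaries}

\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_{S^r}$ for Schatten norms, and $\|\cdot\|_p$ for the norm of $L^2(p)$. The space $H^1(p)$ consists of the $f$ with $\|f\|_p+\|\nabla f\|_p<\infty$. For $w\in\R^{K^D}$ and $j\in[D]$, the matrix $w_{(j)}$ is the $K^j\times K^{D-j}$ unfolding of $w$.

\subsection{MPO Born Machine}

Let $\phi:\R\to\R^K$ be $C^1$ with $\int\phi\phi^\top=I$, and put $\Phi(x)=\bigotimes_{d=1}^D\phi(x_d)$. Let $\MPO(R)$ be the set of real, positive semidefinite, unit-trace matrices on $\R^{K^D}$ with MPO bond dimension at most $R$. Across each cut, such a matrix is a sum of at most $R$ tensor products. It defines the density $q_\rho=\Phi^\top\rho\,\Phi$.

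An MPS of bond $\chi$ is a vector $\theta$, stored in tensor-train form \citep{oseledets}, whose unfoldings have rank at most $\chi$. We write $\psi_\theta=\theta^\top\Phi$. If $\|\theta\|=1$, then $\theta\theta^\top\in\MPO(\chi^2)$, with density $q_\theta=\psi_\theta^2$.

\subsection{Score-Based Variational Inference}

Let $p>0$ be a density on $\R^D$ with score $s=\nabla\log p$. The Fisher divergence is $D_F(q\|p)=4\|\nabla\sqrt{q/p}\|_p^2$. The Hamiltonian and the optimal loss at bond $R$ are
\[
H=\sum_{j=1}^D\int(2\partial_j\Phi-s_j\Phi)(2\partial_j\Phi-s_j\Phi)^\top dx,
\qquad
\OPT_R=\min_{\rho\in\MPO(R)}\tr(\rho H).
\]
For $f_\theta=\psi_\theta/\sqrt p$ we have
\begin{equation}\label{eq:form}
\|f_\theta\|_p=\|\theta\|,\qquad \theta^\top H\theta=4\|\nabla f_\theta\|_p^2 .
\end{equation}
The latter equals $D_F(q_\theta\|p)$ when $\|\theta\|=1$. We say that $p$ satisfies $LSI(c)$ if $\Ent_p(f^2)\le\frac2c\|\nabla f\|_p^2$ on $H^1(p)$. In that case \citep[Appendix~A]{li},
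\begin{equation}\label{eq:cert}
\KL(q_\rho\|p)\le\frac{D_F(q_\rho\|p)}{2c}\le\frac{\tr(\rho H)}{2c}.
\end{equation}

\paragraph{Standing assumptions.}
The algorithm knows $c>0$ and $L\ge1$ such that the following hold.
\begin{itemize}
\item[(T)] The target satisfies $LSI(c)$, $\log p\in C^2$, $\op{\nabla^2\log p}\le L$, and $\int\|x\|^2p\le L$.
\item[(F)] The features extend to an orthonormal system $\tilde\phi:\R\to\R^{\tilde K}$, with $\tilde K\le2K$, such that $\phi'=F\tilde\phi$ for a known matrix $F$ with $\op F\le L$, and $\int t^8\|\tilde\phi(t)\|^2dt\le L$. In polynomial time we can evaluate $\tilde\phi$ and sample, to any total-variation accuracy, from densities $\tilde\phi^\top\sigma\tilde\phi$ with $\sigma\succeq0$.
\end{itemize}
Hermite functions satisfy (F) with $\tilde K=K+1$ and $L=\poly(K)$. The target is accessed only by evaluating $s$. Upper bounds count these queries and real arithmetic operations, and treat linear algebra on explicit matrices as exact.

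\begin{definition}[\textbf{Poincar\'e constants}]
For $k\ge0$, let $c_k$ be the infimum of $\|\nabla f\|_p^2/\|f\|_p^2$ over the nonzero $f\in H^1(p)$ that are orthogonal in $L^2(p)$ to all polynomials of degree at most $k$.
\end{definition}

Thus $c_0$ is the usual Poincar\'e constant, and $c\le c_0\le c_1\le\cdots$.

\section{Main Results}

We first show that the problem is hard just above $4c_0$. We then solve it below $4c_k$, in polynomial time for each fixed $k$.

\subsection{Hardness above the Poincar\'e Threshold}

\begin{theorem}[\textbf{Hardness of Fisher approximation}]\label{thm:hard}
Fix $\nu\in(0,1)$. There are a constant $a>0$, a feature map with $K=3$, and a family of targets on $\R^{n+1}$ with efficiently computable scores, such that (T) and (F) hold with $L,c^{-1}\le\poly(n)$,
\[
c_0\ge\frac1{1+\nu},\qquad \OPT_1\le4(1+\nu),
\]
and the following holds for the task of finding an MPO-BM with $D_F(q_\rho\|p)\le an/2$.
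\begin{itemize}
\item[(a)] Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm solves it with probability $2/3$ on every target in the family.
\item[(b)] An algorithm that sees the target through $Q$ score queries solves it, on some target in the family, with probability at most $(Q+2)2^{-n}$.
\end{itemize}
\end{theorem}

As in \citet{li}, Boolean assignments are encoded by disjoint bumps. They observe that their construction creates bottlenecks that destroy the LSI. We avoid this by attaching one tube to a Gaussian bulk for each satisfying assignment. A one-dimensional Hardy inequality along the tubes controls the Poincar\'e constant, whatever the formula. The proof is in Appendix~\ref{app:hard}.

\subsection{Global Optimization below the Threshold}

\subsubsection{Log-Sobolev targets}

Put $N=2+D+K+R+L+k+\lambda+c^{-1}+\epsilon^{-1}+\delta^{-1}$.

\begin{theorem}[\textbf{Global optimality from score queries}]\label{thm:main}
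Assume (T) and (F). There is a randomized algorithm that takes $R\ge1$, $k\ge0$, $\epsilon,\delta\in(0,1)$ and a number $0<\lambda\le4c_k$, and uses $N^{O(k+1)}$ time and score queries. With probability at least $1-\delta$, both of the following hold.
\begin{itemize}
\item[(a)] It either reports failure or returns a unit MPS $\theta$ with
\begin{equation}\label{eq:main}
D_F(q_\theta\|p)\le\OPT_R+\epsilon,\qquad
\KL(q_\theta\|p)\le\frac{\OPT_R+\epsilon}{2c}.
\end{equation}
\item[(b)] It does not report failure if $\OPT_R\le\lambda-\epsilon$.
\end{itemize}
\end{theorem}

The choice $k=0$, $\lambda=4c$ is always allowed and gives a fully polynomial algorithm. So if some polynomial-bond MPO-BM has a KL certificate \eqref{eq:cert} bounded away from $2$ from below, then a model with essentially the same certificate can be found in polynomial time.

\begin{remark}[\textbf{Sharpness}]
Since $c_k\ge c_0$, Theorem~\ref{thm:hard} shows that, for each fixed $k$, the constant $4$ in the condition $\lambda\le4c_k$ cannot be increased.
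\end{remark}

\begin{remark}[\textbf{The local case}]
Under the locality and gap hypotheses of \citet{li}, their proof gives $\OPT_R\le\lambda_{\min}(H)+\epsilon$ for some $R=\poly(D,\epsilon^{-1})$. Their sufficient condition for the gap is that $4c-\lambda_{\min}(H)$ be bounded below by a positive constant. Under that condition, (T) and (F), Theorem~\ref{thm:main} constructs a model meeting their KL bound.
\end{remark}

\subsubsection{Strongly log-concave targets}

\begin{proposition}[\textbf{Higher-order Poincar\'e inequality}]\label{prop:lc}
If $-\nabla^2\log p\succeq cI$, then $c_k\ge c(k+1)$ for all $k\ge0$.
\end{proposition}

Equality holds for $\mathcal N(0,I/c)$. The proof, in Appendix~\ref{app:analytic}, adds a curvature term to the heat-flow argument of \citet{kp}.

\begin{corollary}[\textbf{Every loss level}]\label{cor:lc}
Assume (T), (F) and $-\nabla^2\log p\succeq cI$. With probability $1-\delta$, and without knowing $\OPT_R$, one can compute a unit MPS satisfying \eqref{eq:main} with time and score queries bounded by
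\[
(2+D+K+R+L+c^{-1}+\epsilon^{-1}+\delta^{-1})^{O(1+\OPT_R/c)}.
\]
\end{corollary}

The cost is polynomial whenever the best KL certificate is bounded by a constant. This range includes competitors whose amplitude is orthogonal to $\sqrt p$, which cannot be detected by compressing $\sqrt p$.

\subsubsection{The algorithm}

Without locality, neither $\sqrt p$ nor the gradient $H\theta$ need be close to a low-bond MPS. We approximate them in a weaker norm, in the spirit of \citet{fk}.

\begin{definition}[\textbf{Weak norm}]
$\wk w=\inf\bigl\{\sum_{j=1}^D\op{w^j_{(j)}}:\ w=w^1+\dots+w^D\bigr\}$.
\end{definition}

\begin{lemma}[\textbf{Low-bond models see only the weak norm}]\label{lem:weak}
We have $\wk w\le\|w\|$ and $\wk{(\bigotimes_dT_d)w}\le\wk w\prod_d\op{T_d}$. For an MPS $u$ of bond $\chi$ and for $\rho\in\MPO(R)$,
\[
|u^\top w|\le\sqrt\chi\,\|u\|\,\wk w,\qquad w^\top\rho\,w\le R\,\wk w^2 .
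\]
\end{lemma}

Next we make the problem convex by a low-rank correction. Let $G$ be the matrix with columns
\[
g_\alpha=\beta\int\Phi(x)\,x^\alpha\sqrt{p(x)}\,dx,\qquad|\alpha|\le k,
\]
which we call guides. There are $m=\binom{D+k}k$ of them.

\begin{lemma}[\textbf{Convexification}]\label{lem:guide}
If $\epsilon<\lambda\le4c_k$, then $H+GG^\top\succeq(\lambda-\epsilon)I$ for an explicit $\beta\le N^{O(k+1)}$.
\end{lemma}

The vectors $H\theta$ and $g_\alpha$ can be learned in the weak norm, however entangled they are.

\begin{lemma}[\textbf{Weak access from score queries}]\label{lem:access}
We have $\op H\le\poly(D,L)$. There is an explicit $B\le N^{O(k+1)}$ with $\|G\|_{S^2}\le B$ and the following property. For any $\xi,\delta'\in(0,1)$, with probability $1-\delta'$ and at cost $\poly(N,B,\chi,1/\xi,1/\delta')$, one can compute
\begin{itemize}
\item[(a)] from an MPS $\theta$ of bond $\chi$, an MPS $y$ with $\wk{y-H\theta}\le\xi\|\theta\|$ and $\|y\|\le B\|\theta\|$;
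\item[(b)] for each $\alpha$, an MPS $\hat g_\alpha$ with $\min_\pm\wk{\hat g_\alpha\pm g_\alpha}\le\xi$ and $\|\hat g_\alpha\|\le B$.
\end{itemize}
\end{lemma}

\begin{lemma}[\textbf{Level test}]\label{lem:level}
Let $0\le\mu\le\lambda$ and suppose that $M:=H-\mu I+GG^\top\succeq\epsilon I$. At cost $N^{O(k+1)}$ and with probability $1-\delta$, one can either reject or return a unit MPS with $\theta^\top H\theta<\mu$, and there is no rejection if $\OPT_R\le\mu-\epsilon$.
\end{lemma}

The test solves the positive definite systems $M\theta_\alpha=g_\alpha$ greedily, until the residuals are small in the weak norm. The residuals may stay large in Euclidean norm, but by Lemma~\ref{lem:weak} no competitor in $\MPO(R)$ can detect them. A Birman--Schwinger argument then shows that the span of the $\theta_\alpha$ contains a unit vector of energy below $\mu$. Theorem~\ref{thm:main} follows by scanning $\mu$. The proofs are in Appendices~\ref{app:analytic} and~\ref{app:alg}.

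\section{Related Work}

\paragraph{Tensor-network algorithms.}
Ground states of gapped local chains can be computed in polynomial time \citep{lvv,alvv}. Those algorithms rely on locality. Cross approximation \citep{ot} is widely used for black-box densities \citep{cd}, but its search for interpolation points is heuristic.

The work closest to our compression step is that of \citet{bakshi}. They showed that the sequential tomography of \citet{cramer} finds, from copies of a quantum state, a polynomial-bond MPS whose fidelity is near-optimal at bond $R$. \citet{cc} obtain bond exactly $R$, in polynomial time for fixed $R$, $K$ and $\epsilon$. We use the same sweep, with measurements replaced by a sampling estimator of the kind used by \citet{vdn}. Fidelity alone does not give our result. Converting amplitude error into energy costs a factor $\op H$, and above $4c_0$ a competitor can have zero fidelity. Our greedy solver is related to residual enrichment \citep{ds} and to the sparse gradient method of \citet{gkk}.

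\paragraph{Variational inference with global guarantees.}
EigenVI \citep{cai} minimizes the Fisher divergence globally, in time exponential in $D$. For log-concave targets, Gaussian and mean-field KL minimization are tractable through geodesic convexity \citep{lambert,jcp}. Those results allow any level of misspecification but are specific to those two families.

\paragraph{Poincar\'e inequalities.}
\citet{kp} proved that Rayleigh quotients decrease under Gaussian convolution of a log-concave measure. Proposition~\ref{prop:lc} is also related to the second-order inequality of \citet{cfm} and the eigenvalue comparison of \citet{milman}. Our algorithm needs an explicit space of guides, which an eigenvalue count does not supply.

\section{Discussion and Conclusion}

\paragraph{The benchmark is the variational loss.}
For pure Born machines, $\tr(\rho H)$ is exactly the Fisher divergence. For mixed ones it is the upper bound optimized by \citet{li}, and their true divergence can be smaller. We do not compete with that smaller quantity, nor with the best KL error.

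\paragraph{The bond dimension grows.}
The output has bond $N^{O(k+1)}$ rather than $R$, and we have not optimized the exponents. It is open whether the cost in Corollary~\ref{cor:lc} can be lowered to a fixed polynomial times $2^{O(\OPT_R/c)}$. Our lower bound uses features that miss the bulk of the target, and we do not prove it for Hermite features.

\paragraph{Conclusion.}
For smooth log-Sobolev targets, the existence of an MPO-BM with loss below $4c_0$ implies that an essentially equally good model can be learned efficiently. The threshold is exact in general, and strong log-concavity removes it.

\appendix

\section{Analytic Preliminaries and Proofs}\label{app:analytic}

We use the following standard facts \citep{bgl}. A $c$-strongly log-concave density satisfies $LSI(c)$. The inequality $LSI(c)$ implies $\operatorname{Var}_pf\le\|\nabla f\|_p^2/c$, and it implies $\Pr(f\ge\E f+t)\le e^{-ct^2/2}$ for $1$-Lipschitz $f$. Rothaus' lemma states that
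\[
\Ent_p(f^2)\le\Ent_p\bigl((f-\E_pf)^2\bigr)+2\operatorname{Var}_pf .
\]
Under (T) we have $\E_ps=0$, so $\|s(0)\|\le L\,\E_p\|x\|\le L^{3/2}$. Together with the concentration bound, this gives
\begin{equation}\label{eq:moments}
\|s(x)\|\le L^{3/2}+L\|x\|,\qquad\E_p(1+\|x\|)^{4k}\le N^{O(k+1)}.
\end{equation}

\subsection{The higher-order Poincar\'e inequality}

\begin{proof}[Proof of Proposition~\ref{prop:lc}]
Translate so that $X\sim p$ has mean zero. Let $\gamma_t$ be the density of $\mathcal N(0,tI)$, let $Y_t$ be $X$ plus independent noise with this law, and let $p_t=p*\gamma_t$. For $f\in H^1(p)$ with $\|f\|_p=1$, put
\[
f_t(y)=\E[f(X)\mid Y_t=y],\qquad A(t)=\int f_t^2p_t,\qquad E(t)=\int\|\nabla f_t\|^2p_t,
\]
and $E_0=\|\nabla f\|_p^2$.

\emph{Step 1: a lower bound on $A$.} We claim that
\begin{equation}\label{eq:lowerA}
A(t)\ge(1+ct)^{-E_0/c}.
\end{equation}
Both sides are continuous in $f\in H^1(p)$, so we may assume $f\in C_c^\infty$.

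The law of $X$ given $Y_t=y$ is $(c+1/t)$-strongly log-concave, so its centered moments are bounded uniformly in $y$. The spatial derivatives of $f_t$ and of $\nabla\log p_t$ are expressed through cumulants of this law. They are therefore bounded, locally uniformly in $t>0$. Since $p_t$ has Gaussian tails, this justifies the differentiations and integrations by parts below. It also gives
\[
W_t:=-\nabla^2\log p_t=\frac It-\frac{\operatorname{Cov}(X\mid Y_t=y)}{t^2}\succeq\frac{c}{1+ct}I .
\]

Both $p_t$ and $f_tp_t$ solve $\partial_tu=\frac12\Delta u$. With $\mathcal G=\frac12\Delta+\nabla\log p_t\cdot\nabla$, it follows that $\partial_tf_t=\mathcal Gf_t$ and $\frac d{dt}\int u_tp_t=\int(\partial_tu_t-\mathcal Gu_t)p_t$. Taking $u_t=f_t^2$ and $u_t=\|\nabla f_t\|^2$ yields
\[
A'=-E,\qquad E'=-\int\bigl(\|\nabla^2f_t\|_{S^2}^2+2\nabla f_t^\top W_t\nabla f_t\bigr)p_t .
\]
Let $\mathcal L=\Delta+\nabla\log p_t\cdot\nabla$, so that $E=-\int f_t(\mathcal Lf_t)p_t$. Bochner's identity and Cauchy--Schwarz give
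\[
\int\bigl(\|\nabla^2f_t\|_{S^2}^2+\nabla f_t^\top W_t\nabla f_t\bigr)p_t=\int(\mathcal Lf_t)^2p_t\ge\frac{E^2}A .
\]
Here $A>0$ because Gaussian convolution is injective. Hence $E'\le-E^2/A-cE/(1+ct)$, which says that $(1+ct)E/A$ is nonincreasing.

We have $\nabla f_t(y)=\operatorname{Cov}(f(X),X\mid Y_t=y)/t$. The conditional Poincar\'e inequality then gives $E(t)\le E_0$ and $1-tE_0\le A(t)\le1$. Comparing with $t\downarrow0$, we obtain $-(\log A)'=E/A\le E_0/(1+ct)$. Integration proves \eqref{eq:lowerA}.

\emph{Step 2: an upper bound on $A$.} Suppose that $f$ is orthogonal to the polynomials of degree at most $k$. Jensen's inequality gives $p_t\ge e^{-\E\|X\|^2/(2t)}\gamma_t$. Also $\int\gamma_t(y-x)\gamma_t(y-x')/\gamma_t(y)\,dy=e^{x\cdot x'/t}$. So, for large $t$ and an independent copy $X'$ of $X$,
\[
A(t)=\int\frac{(\E f(X)\gamma_t(y-X))^2}{p_t(y)}\,dy\le e^{\E\|X\|^2/(2t)}\,\E\bigl[f(X)f(X')e^{X\cdot X'/t}\bigr].
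\]
The Taylor terms of the exponential up to degree $k$ contribute zero. The remainder is at most $|X\cdot X'/t|^{k+1}e^{|X\cdot X'|/t}$. Its $L^2$ norm is $O(t^{-k-1})$ as $t\to\infty$, since $p$ has Gaussian tails. Thus $A(t)=O(t^{-k-1})$, and \eqref{eq:lowerA} forces $E_0\ge c(k+1)$.
\end{proof}

\subsection{Convexification by polynomial guides}

\begin{proof}[Proof of Lemma~\ref{lem:guide}]
\emph{Step 1: the monomials are well conditioned.} Let $\Sigma$ be the Gram matrix of $(x^\alpha)_{|\alpha|\le k}$ in $L^2(p)$. We show that $\Sigma\succeq N^{-O(k+1)}I$.

The ball $\mathcal B=\{\|x\|^2\le2L\}$ has $p$-mass at least $1/2$, and $\|s\|\le3L^{3/2}$ on it. Let $u$ be uniform on $[-r,r]^D$, where $r=1/(4L^{3/2}\sqrt D)$. Taylor's formula gives $p(x+u)\ge p(x)/e$ for $x\in\mathcal B$. So every polynomial $P$ of degree at most $k$ satisfies
\[
\|P\|_p^2=\E_u\int P(x+u)^2p(x+u)\,dx\ge\frac1{2e}\inf_{x\in\mathcal B}\E_uP(x+u)^2 .
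\]
Expand $P$ in the $m$ orthonormal product Legendre polynomials of the cube $x+[-r,r]^D$. The monomial coefficients of each have $\ell_1$ norm at most $(5(1+\sqrt{2L})/r)^k$. Hence the coefficient vector of $P$ has norm at most $N^{O(k+1)}(\E_uP(x+u)^2)^{1/2}$, as required.

\emph{Step 2: the operator inequality.} Fix $\theta$. Let $f=f_\theta$, let $P$ be its $L^2(p)$ projection onto the polynomials of degree at most $k$, and let $b_\alpha=\int fx^\alpha p$. Then $G^\top\theta=\beta b$, and $P$ has coefficient vector $\Sigma^{-1}b$. By Step 1 and \eqref{eq:moments},
\[
2\|\nabla P\|_p+\sqrt\lambda\,\|P\|_p\le C\|b\|
\]
for an explicit $C\le N^{O(k+1)}$. The definition of $c_k$ and \eqref{eq:form} give
\[
\sqrt\lambda\,\|\theta\|\le2\|\nabla(f-P)\|_p+\sqrt\lambda\,\|P\|_p\le(\theta^\top H\theta)^{1/2}+C\|b\|.
\]
Apply $(1-t)(x+y)^2\le x^2+y^2/t$ with $t=\epsilon/\lambda$. The lemma follows with $\beta=C\sqrt{\lambda/\epsilon}$.
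\end{proof}

\section{Computational Hardness}\label{app:hard}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Write $\gamma$ for the standard Gaussian density, in any dimension.

\emph{Step 1: the features.} Let $I_0=(-3,-1)$ and $I_1=(-6,-4)$, with midpoints $m_0,m_1$. Put $v_b(z)=1/(1-(z-m_b)^2)$ on $I_b$, and $v_b=\infty$ elsewhere. Let $\phi_b$ be the $L^2$ normalization of $\sqrt\gamma\,e^{-v_b/2}$.

Since $\int_0^\infty t^2\gamma=\int_0^\infty\gamma$, approximating the function $t$ gives an $f\in C_c^\infty(0,\infty)$ with $\int f^2\gamma=1$ and $\int(f')^2\gamma\le1+\nu/2$. Let $\phi_2=f\sqrt\gamma$. The three features are smooth and have disjoint compact supports, so (F) holds.

\emph{Step 2: the target.} Fix $0<t_0\le\nu^2/40$ to the left of the support of $f$. Let $\omega$ be a smooth nondecreasing function equal to $0$ on $(-\infty,0]$ and to $1$ on $[t_0,\infty)$.

Given a Boolean formula in $n$ variables, call $\prod_iI_{\sigma_i}$ the cell of the assignment $\sigma$. Put $S(z)=\sum_iv_{\sigma_i}(z_i)$ on the cell of each satisfying $\sigma$, and $S=\infty$ elsewhere. For a level $J\le\poly(n)$ chosen in Step 5, let $\zeta$ be a smooth function with $\zeta(u)=u$ for $u\le J$, with $0\le\zeta'\le1$ and $|\zeta''|=O(1)$, and constant on $[J+1,\infty]$. Define
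\[
p(t,z)=\frac{w(t,z)\gamma(t,z)}Z,\qquad
w(t,z)=\exp\Bigl(-\omega(t)\bigl[\log(1/t_0)+\zeta(S(z))\bigr]\Bigr).
\]
Then $w\le1$ and $Z\in[1/2,1]$, so the second moment of $p$ is at most $2(n+1)$. Where $\zeta\circ S$ is not locally constant, each $v_{\sigma_i}$ is at most $J+1$. Moreover $|v_b'|\le2v_b^2$ and $|v_b''|\le10v_b^3$. Hence $U=\log(p/\gamma)$ is smooth, and $U$, $\nabla U$ and $\nabla^2U$ are bounded by some $J_1\le\poly(n)$. Computing the score to any precision requires evaluating the formula on at most one assignment.

\emph{Step 3: the Poincar\'e constant.} Take a smooth $g\in H^1(p)$ and subtract a constant so that $\int_{t<0}g\gamma=0$. Put
\[
\mathcal D_-=\int_{t<0}\|\nabla g\|^2\gamma,\qquad\mathcal D_+=\int_{t>0}\|\nabla g\|^2w\gamma .
\]
Even reflection and the Gaussian Poincar\'e inequality give $\int_{t<0}g^2\gamma\le\mathcal D_-$. We have $g(0,z)^2\le2\int_{-1}^0(g^2+(\partial_tg)^2)\,dt$, and $\gamma(t)\ge1/5$ on $[-1,0]$. Therefore $\int g(0,z)^2\gamma(z)\,dz\le20\mathcal D_-$.

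If $h(0)=0$, odd reflection gives $\int_0^\infty h^2\gamma\le\int_0^\infty(h')^2\gamma$. Applying this to $h(\min(t,u))$ gives the same inequality on each interval $(0,u)$. Integrating over $u$ extends it to every nonincreasing weight, in particular to $w(\cdot,z)$. We use it with $h=g(\cdot,z)-g(0,z)$. Since $\int_0^\infty w(t,z)\gamma(t)\,dt\le t_0$, we get
\[
\int_{t>0}g^2w\gamma\le(1+\nu)\mathcal D_++(1+\nu^{-1})\,20t_0\mathcal D_-\le(1+\nu)\mathcal D_++\nu\mathcal D_- .
\]
Adding the part $t<0$ gives $\operatorname{Var}_pg\le(1+\nu)\|\nabla g\|_p^2$.

\emph{Step 4: the LSI.} The Gaussian LSI applied to $ge^{U/2}$ gives
\[
\Ent_p(g^2)\le4\|\nabla g\|_p^2+(J_1^2+J_1)\|g\|_p^2 .
\]
Apply this to $g-\E_pg$, and use Rothaus' lemma and Step 3. This proves $LSI(c)$ with $c^{-1}\le\poly(n)$.

\emph{Step 5: a satisfying assignment gives a good product model.} Let $\sigma$ satisfy the formula, and let $\psi=\phi_2(t)\prod_i\phi_{\sigma_i}(z_i)$ and $q=\psi^2$. Where $\psi\ne0$, the ratio $\psi/\sqrt p$ is proportional to $f(t)e^{-(S-\zeta(S))/2}$. Hence
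\[
D_F(q\|p)=4\int(f')^2\gamma+\E_q\bigl[(1-\zeta'(S))^2\|\nabla S\|^2\bigr]\le4+2\nu+\frac{\E_q[S\|\nabla S\|^2]}J .
\]
All moments of $v_b$ under $\phi_b^2$ are finite, so the last numerator is $O(n^2)$. A suitable $J=O(n^2/\nu)$ gives $\OPT_1\le4(1+\nu)$. The family in the theorem consists of the targets of satisfiable formulas.

\emph{Step 6: a good model reveals a satisfying assignment.} The components $\Phi_\iota$ have disjoint supports. So every density operator satisfies
\[
q_\rho=\sum_\iota\rho_{\iota\iota}\Phi_\iota^2,\qquad D_F(q_\rho\|p)=\sum_\iota\rho_{\iota\iota}H_{\iota\iota}.
\]
If the $z$-part of $\iota$ is not a satisfying assignment, then $\partial_{z_i}\log p=-z_i$ on the support of $\Phi_\iota$. Thus $H_{\iota\iota}\ge an$, where $a=\min_b\int(2\phi_b'+z\phi_b)^2dz>0$.

A model with $D_F\le an/2$ therefore puts mass at least $1/2$ on satisfying cells. Sampling $\iota$ from the diagonal of the MPO and checking the assignment decides SAT with one-sided error. This proves (a).

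For (b), use a formula whose only satisfying assignment $\sigma$ is uniformly random. Unless $z$ lies in the cell of $\sigma$, the score agrees with that of an unsatisfiable formula. Fix the randomness of the algorithm and run it on the latter score. It queries at most $Q$ cells, and its output gives mass at least $1/2$ to at most two cells. It fails for every other $\sigma$. Averaging proves (b).
\end{proof}

\section{Algorithmic Guarantees}\label{app:alg}

\subsection{The weak norm}

\begin{proof}[Proof of Lemma~\ref{lem:weak}]
The first two claims follow from the definition. For the last two, the triangle inequality for $|u^\top w|$ and $\|\rho^{1/2}w\|$ shows that it suffices to prove them with $\op W$ in place of $\wk w$, where $W=w_{(j)}$ and $j$ is arbitrary. The MPS bound then follows from $\|u_{(j)}\|_{S^1}\le\sqrt\chi\,\|u\|$.

Write $\rho=\sum_aA_a\otimes B_a$ across cut $j$, with at most $R$ terms. By Auerbach's lemma and Hahn--Banach, we may assume that $\|A_a\|_{S^1}=1$ and that there are matrices $C_a$ with $\op{C_a}=1$ and $\tr(C_aA_b)=\delta_{ab}$. Then $B_a$ is a partial trace of $(C_a\otimes I)\rho$, so $\|B_a\|_{S^1}\le1$. Hence
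\[
w^\top\rho\,w=\sum_a\tr(W^\top A_aWB_a^\top)\le R\op W^2.\qedhere
\]
\end{proof}

\subsection{Compression in the weak norm}

Let $\tilde\Phi=\bigotimes_d\tilde\phi(x_d)$ and $[g]=\int\tilde\Phi g$. We identify an MPS on the first $j$ sites with the function that it defines through $\tilde\phi$. If $u$ is such a function with unit norm, then the sequential conditionals of $u^2$ have the form in (F) and are computed by contraction. So we can sample from $u^2$.

\begin{lemma}\label{lem:sweep}
Let $\eta,\delta\in(0,1)$.
\begin{itemize}
\item[(a)] Let $g=h\sqrt\pi$, where $\pi$ is a density and $\int h^4\pi\le b^4$ with $b\ge1$. Suppose that we can evaluate $h$, sample from $\pi$, and evaluate ratios $\pi(x')/\pi(x)$. With $\poly(D,K,b,1/\eta,1/\delta)$ operations and probability $1-\delta$, we can compute an MPS $\hat g$ with
\[
\min_\pm\wk{\hat g\pm[g]}\le\eta,\qquad\|\hat g\|\le b+1 .
\]
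Sufficiently small inverse-polynomial errors are allowed, in total variation for samples and in relative terms for ratios. If $\pi$ itself can be evaluated, we obtain $\wk{\hat g-[g]}\le\eta$.
\item[(b)] From an explicit MPS $y$ we can compute, in polynomial time, an MPS $z$ of bond at most $\lceil(2D\|y\|/\eta)^2\rceil$ with $\wk{y-z}\le\eta$ and $z^\top y=\|z\|^2$.
\end{itemize}
\end{lemma}

\begin{proof}
Clip $h$ to $[-b_1,b_1]$, where $b_1=2b^2/\eta$. This changes $g$ by at most $\eta/2$ in $L^2$. We now work with the clipped function, which has $\|g\|_{L^2}\le b$. Put $\tau=\eta/(4D)$.

\emph{Step 1: estimating reduced Gram matrices.} For MPS functions $u,u'$ of $x=(x_1,\dots,x_j)$, and with $y$ the remaining variables, define
\[
\Gamma_j(u,u')=\int\Bigl(\int u(x)g(x,y)\,dx\Bigr)\Bigl(\int u'(x')g(x',y)\,dx'\Bigr)dy .
\]
This form is positive semidefinite and has trace at most $b^2$. For unit $u,u'$, draw $(X,Y)\sim\pi$ and, independently, $X'\sim(u')^2$. Set
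\[
Z=h(X,Y)\,h(X',Y)\sqrt{\frac{\pi(X',Y)}{\pi(X,Y)}}\;\frac{u(X)}{u'(X')}.
\]
Then $\E Z=\Gamma_j(u,u')$, and
\[
\E Z^2\le\int h(x,y)^2u(x)^2g(x',y)^2\,dx\,dx'\,dy\le b_1^2b^2 .
\]
By Chebyshev's inequality, polynomially many samples give any inverse-polynomial accuracy and failure probability. A relative error $\xi\le1$ in the ratio biases $Z$ by at most $\xi b_1b$ and at most doubles its second moment. Approximate samples can be coupled with exact ones, which adds their total-variation errors to the failure probability.

\emph{Step 2: the sweep.} Start from $U_0=\R$. For $j=1,\dots,D$, put $V_j=U_{j-1}\otimes\R^{\tilde K}$. Estimate the matrix of $\Gamma_j$ in an orthonormal basis of $V_j$ by a symmetric $\hat\Gamma_j$, with spectral error at most $\tau^2$. For $j<D$, let $U_j\subseteq V_j$ be spanned by the eigenvectors of $\hat\Gamma_j$ with eigenvalue above $2\tau^2$.

The form $\Gamma_j$ is at least $\tau^2$ on $U_j$, so $\dim U_j\le b^2/\tau^2$. Since the spaces are nested, their elements are explicit MPS of at most this bond. The form is at most $3\tau^2$ on $V_j\ominus U_j$.

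Let $\Pi_j$ project onto $U_j\otimes\R^{\tilde K^{D-j}}$, and let $w^j=(\Pi_{j-1}-\Pi_j)[g]$. The columns of $w^j_{(j)}$ lie in $V_j\ominus U_j$. Bessel's inequality in $y$ therefore gives $\op{w^j_{(j)}}\le\sqrt3\,\tau$. Thus $v=\Pi_{D-1}[g]\in V_D$ satisfies
\[
\wk{[g]-v}\le\sqrt3\,(D-1)\tau .
\]

\emph{Step 3: the last core.} On $V_D$ we have $\Gamma_D=vv^\top$. Let $\hat g\hat g^\top$ be the best positive semidefinite approximation of $\hat\Gamma_D$ of rank at most one. Then $\op{\hat g\hat g^\top-vv^\top}\le2\tau^2$, and
\[
\min_\pm\|\hat g\pm v\|^2\le\|\hat g-v\|\,\|\hat g+v\|=\|\hat g\hat g^\top-vv^\top\|_{S^1}\le4\tau^2 .
\]
The total weak error, including clipping, is at most $\eta/2+2D\tau=\eta$. Also $\|\hat g\|\le b+2\tau$.

If $\pi$ can be evaluated, we instead estimate $v$ directly, to error $2\tau$. Its coordinate along a unit $u$ is $\E_{X\sim u^2}[g(X)/u(X)]$, and this estimator has second moment at most $b^2$. This proves (a).

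For (b), run Step 2 on $y$ with $\tau=\eta/(2D)$, computing the Gram matrices exactly by contraction. Return the orthogonal projection $z=\Pi_{D-1}y$.
\end{proof}

\subsection{Weak access from score queries}

\begin{proof}[Proof of Lemma~\ref{lem:access}]
\emph{Step 1: the vector $H\theta$.} By (F), $\Phi=T_0\tilde\Phi$ and $\partial_j\Phi=T_j\tilde\Phi$, where each $T_j$ is a tensor product of one-site matrices and has norm at most $L$. With $\psi=\psi_\theta$,
\[
H\theta=T_0\bigl[\|s\|^2\psi\bigr]+\sum_{j=1}^D\Bigl(4T_jT_j^\top\theta-2T_j[s_j\psi]-2T_0[s_j\partial_j\psi]\Bigr).
\]
The terms $T_jT_j^\top\theta$ are explicit MPS. Up to a known factor of size at most $L\|\theta\|$, each bracket has the form $[h_0u]$. Here $u$ is an explicit unit MPS function, and $h_0$ is $s_j$ or $\|s\|^2$.

Take $\pi=u^2$ and $h=h_0\operatorname{sign}u$. Each one-dimensional marginal of $\pi$ is at most $\|\tilde\phi\|^2$, so $\E_\pi\|x\|^8\le D^4L$. By \eqref{eq:moments}, $\E_\pi h^4\le\poly(D,L)$. This proves $\op H\le\poly(D,L)$.

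We can evaluate and sample $\pi$, so Lemma~\ref{lem:sweep}(a) approximates each bracket with the correct sign. Apply the $T_j$, add the results, and use Lemma~\ref{lem:weak}. This proves (a), with a norm bound that does not depend on $\xi$ or $\chi$.

\emph{Step 2: the guides.} We have $g_\alpha=\beta T_0[x^\alpha\sqrt p]$. Apply Lemma~\ref{lem:sweep}(a) with $\pi=p$ and $h=x^\alpha$. The moment condition and the bound on $\|G\|_{S^2}$ follow from \eqref{eq:moments}. It remains to supply samples and ratios.

For samples we use the following theorem of \citet{vw}. If $p$ satisfies $LSI(c)$ and $\op{\nabla^2\log p}\le L$, then the unadjusted Langevin algorithm with step $0<\Delta\le c/(4L^2)$ has laws $\pi_i$ satisfying
\[
\KL(\pi_i\|p)\le e^{-c\Delta i}\KL(\pi_0\|p)+8\Delta DL^2/c .
\]
For $\pi_0=\mathcal N(0,I)$, the LSI and \eqref{eq:moments} give
\[
\KL(\pi_0\|p)\le\frac{\E_{\pi_0}\|x+s(x)\|^2}{2c}\le\poly(D,L,1/c).
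\]
By Pinsker's inequality, inverse-polynomial total-variation error costs polynomially many score queries.

For ratios we use
\[
\log\frac{p(x')}{p(x)}=\int_0^1s(x+t(x'-x))\cdot(x'-x)\,dt .
\]
A Riemann sum with $\ell$ nodes has error at most $L\|x-x'\|^2/\ell$. All sampled points have polynomially bounded second moments. By Markov's inequality, a polynomial $\ell$ suffices for all of them with the required probability.
\end{proof}

\subsection{The level test}

\begin{proof}[Proof of Lemma~\ref{lem:level}]
Index the guides by $i\in[m]$. Choose an explicit $\Lambda\le N^{O(k+1)}$ that is at least each of $B$, $m$, $R$, $\lambda$, $1/\epsilon$ and $\op M$. Fix in advance
\[
\eta=\frac1{64\Lambda^6},\quad
T=\Bigl\lceil\frac{\Lambda^4}{\eta^2}\Bigr\rceil,\quad
\chi_0=\Bigl\lceil\Bigl(\frac{14D\Lambda^5}\eta\Bigr)^2\Bigr\rceil,\quad
\chi=T\chi_0,\quad
\xi=\frac\eta{7\Lambda^4\chi}.
\]
We call Lemma~\ref{lem:access} at most $N^{O(k+1)}$ times and condition on the success of all calls. Compute the $\hat g_i$ once, with accuracy $\xi$. Changing the sign of a guide does not change $M$, so we may assume $\wk{\hat g_i-g_i}\le\xi$.

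\emph{Step 1: approximate residuals.} We maintain vectors $\theta_1,\dots,\theta_m$, initially zero. Define
\[
r_i=g_i-M\theta_i,\qquad Q_i=\theta_i^\top M\theta_i-2g_i^\top\theta_i .
\]
The invariants are that $Q_i\le0$ and that, after $t\le T$ updates, all $\theta_i$ are stored as linear combinations of at most $t$ common MPS of bond $\chi_0$. In particular, they have bond at most $\chi$. Since $M\succeq I/\Lambda$, we have
\[
\|\theta_i\|\le2\Lambda^2,\qquad\sum_iQ_i\ge-\Lambda^3 .
\]
Let $\widehat{H\theta_i}$ be given by Lemma~\ref{lem:access}(a), and form
\[
y_i=\hat g_i-\widehat{H\theta_i}+\mu\theta_i-\sum_l(\hat g_l^\top\theta_i)\hat g_l .
\]
Then $\|y_i\|\le7\Lambda^5$. Lemma~\ref{lem:weak} gives $|(\hat g_l-g_l)^\top\theta_i|\le2\Lambda^2\sqrt\chi\,\xi$, and therefore
\begin{equation}\label{eq:res}
\wk{y_i-r_i}\le7\Lambda^4\sqrt\chi\,\xi=\eta/\sqrt\chi .
\end{equation}
Lemma~\ref{lem:sweep}(b) compresses $y_i$ to an MPS $z_i$ of bond at most $\chi_0$, with $\wk{y_i-z_i}\le\eta$. This second compression makes the bond of the iterates independent of $\xi$.

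\emph{Step 2: greedy descent.} The candidate directions are the unit multiples, of either sign, of the nonzero vectors among $z_1,\dots,z_m,\theta_1,\dots,\theta_m$. If $u^\top y_i>3\eta$ for some candidate $u$ and some $i$, replace $\theta_i$ by $\theta_i+(\eta/\Lambda)u$ and return to Step 1. Otherwise stop.

By \eqref{eq:res} and Lemma~\ref{lem:weak}, every candidate satisfies $|u^\top(y_i-r_i)|\le\eta$. An update therefore changes $Q_i$ by
\[
-\frac{2\eta}\Lambda u^\top r_i+\frac{\eta^2}{\Lambda^2}u^\top Mu\le-\frac{3\eta^2}\Lambda .
\]
So the invariants persist, and the loop stops after fewer than $T$ updates. At that point $\|z_i\|\le3\eta$, because $z_i^\top y_i=\|z_i\|^2$. Hence, for all $i$ and $l$,
\begin{equation}\label{eq:stop}
\wk{r_i}\le5\eta,\qquad|\theta_l^\top r_i|\le4\eta\|\theta_l\|\le8\eta\Lambda^2 .
\end{equation}

\emph{Step 3: a good competitor forces a large eigenvalue.} Let $\Theta$ have columns $\theta_i$, and let $E=G-M\Theta$ have columns $r_i$. Put
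\[
S=\Theta^\top M\Theta\succeq0,\qquad\sigma=\op S,\qquad\kappa=\frac1{2\Lambda^3}.
\]
Suppose that some $\rho\in\MPO(R)$ has $\tr(\rho H)\le\mu-\epsilon$. For a unit vector $v$, let $a=G^\top v$, so that $\|a\|\le\Lambda$. Then
\begin{align*}
0&\le(v-\Theta a)^\top M(v-\Theta a)\\
&=v^\top(H-\mu I)v-\|a\|^2+2v^\top Ea+a^\top Sa\\
&\le v^\top(H-\mu I)v+(\sigma-1)\|a\|^2+2\Lambda\|E^\top v\| .
\end{align*}
Average over the eigenvectors $v$ of $\rho$, weighted by their eigenvalues. These vectors need not have low bond. However, Lemma~\ref{lem:weak} and \eqref{eq:stop} give
\[
\E\|E^\top v\|^2=\sum_ir_i^\top\rho\,r_i\le25mR\eta^2 .
\]
Thus $\epsilon\le(\sigma-1)\E\|a\|^2+10\Lambda^2\eta$. Since $\epsilon\ge1/\Lambda$ and $10\Lambda^2\eta\le1/(2\Lambda)$, we conclude that $\sigma\ge1+\kappa$.

\emph{Step 4: extracting the model.} Let $C=\Theta^\top(H-\mu I)\Theta$. We have $G^\top\Theta=S+E^\top\Theta$, and \eqref{eq:stop} gives $\op{E^\top\Theta}\le8m\eta\Lambda^2\le\kappa/4$. Under the hypothesis of Step 3, a top unit eigenvector $e$ of $S$ therefore satisfies
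\[
e^\top Ce=\sigma-\|G^\top\Theta e\|^2\le\sigma-(\sigma-\kappa/4)^2\le\sigma(1-\sigma+\kappa/2)\le-\kappa/2 .
\]

Using Lemmas~\ref{lem:access}(a) and~\ref{lem:weak} at a smaller inverse-polynomial accuracy, compute a symmetric $\hat C$ with $\op{\hat C-C}\le\kappa/8$. Reject if its least eigenvalue exceeds $-\kappa/4$. By the last display, this does not happen when $\OPT_R\le\mu-\epsilon$.

Otherwise a bottom unit eigenvector $\hat e$ of $\hat C$ has $\hat e^\top C\hat e<0$. Then $\theta=\Theta\hat e/\|\Theta\hat e\|$ is a unit MPS of bond at most $\chi$, and $\theta^\top H\theta<\mu$. The total cost is polynomial in $N$ and $\Lambda$.
\end{proof}

\subsection{Global optimality}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\lambda<\epsilon$, report failure. Otherwise put $\epsilon'=\epsilon/4$. By Lemma~\ref{lem:guide}, choose $G$ with $H+GG^\top\succeq(\lambda-\epsilon')I$.

For every multiple $\mu$ of $\epsilon'$ in $[0,\lambda-2\epsilon']$, we then have $H-\mu I+GG^\top\succeq\epsilon'I$. Run Lemma~\ref{lem:level} at each such $\mu$, with accuracy $\epsilon'$, dividing the failure probability among the runs. Return the output at the least accepted level, and report failure if there is none.

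Suppose that $\OPT_R\le\lambda-\epsilon$. Some tested level lies in $[\OPT_R+\epsilon',\OPT_R+2\epsilon']$, and it is accepted. So the algorithm does not report failure, and its output has energy below $\OPT_R+\epsilon$.

If instead $\OPT_R>\lambda-\epsilon$, then any output has energy below $\lambda<\OPT_R+\epsilon$. In both cases \eqref{eq:main} follows from \eqref{eq:form} and \eqref{eq:cert}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lc}]
For $k=0,1,\dots$, run Theorem~\ref{thm:main} with $\lambda=4c(k+1)$, accuracy $\min(\epsilon,c)$ and failure probability $\delta/(2(k+1)^2)$. Proposition~\ref{prop:lc} allows this choice of $\lambda$. Stop at the first output. It satisfies \eqref{eq:main} by part (a) of the theorem, and by part (b) it appears no later than $k=\lceil\OPT_R/(4c)\rceil$. Since $c\le L$ and $\OPT_R\le\op H\le\poly(D,L)$, both $k$ and $\lambda$ are polynomially bounded. This gives the stated cost.
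\end{proof}

\end{document}
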